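# Quadrature Penalty Methods without Consistent Quadrature: Convergence with a Sharp Number of Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadrature penalty methods (QPM) solve optimal control problems by penalizing a quadrature sum of the squared residual of the differential and algebraic equations. Neuenhofen proved their convergence under the prerequisite that the quadrature error tends to zero uniformly over the discrete space. We show that, for a fixed rule, continuous data and polynomial degree $p\ge2$, this prerequisite forces the dynamics to be polynomial in the controls.

We then remove the prerequisite. For every analytic problem with $n_y$ states and $n_u$ controls, almost every rule with

$$q^\star=p\,(n_u+1)+n_y+2$$

points per interval gives the same error bounds as exact integration. This number does not depend on the nonlinearity, and for $p\ge2$ it cannot be lowered. We also treat data of finite smoothness, bound the residual pointwise, and prove that violations of state bounds vanish under mesh refinement.

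## 1 Introduction

### 1.1 Example: Steering a Vehicle

A vehicle with unit speed and heading $u$ obeys

$$\dot y_1=\cos u,\qquad \dot y_2=\sin u .$$

These dynamics occur in the obstacle avoidance experiment of Neuenhofen's thesis [12]. QPM represents $u$ by a polynomial on each mesh interval and evaluates the residual at $q$ points of that interval. However short the interval is, the polynomial may sweep through a fixed range of angles. Mesh refinement therefore does not reduce the worst-case quadrature error, and the main theorem of [12] does not apply for any fixed $q$ when $p\ge2$.

Convergence needs less than accurate quadrature. It suffices that the quadrature sum and the integral bound each other up to constant factors. For the vehicle, we obtain this with $2p+4$ points per interval.

### 1.2 Contributions

**Removal of the quadrature prerequisite.** Theorem 2 proves the rates of [12] without their quadrature terms for all analytic dynamics. The rule need not integrate even linear functions exactly. A sufficiently large fixed rule also works when only the dependence on the controls is analytic.

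**The exact number of points.** The count $q^\star$ suffices for almost every placement of the points. By Theorem 3, with $q^\star-1$ points an open set of placements fails for a single polynomial problem. For $C^\infty$ data, no finite count suffices.

**Stronger feasibility estimates.** We bound the residual at every time. We also obtain an order in the mesh size for the state bounds, whereas the estimate for the bound constraints in [12] does not improve under refinement.

## 2 The Numerical Optimal Control Problem

### 2.1 Problem Format

We use the format of [12]. Write $x=(y,u)$, with states $y\in W^{1,2}(0,T;\mathbb R^{n_y})$ and controls $u\in L^\infty(0,T;\mathbb R^{n_u})$. The problem is

$$
\begin{aligned}
\min_x\quad& M(y(0),y(T))\\
\text{subject to}\quad& b(y(0),y(T))=0,\\
&f_1(y,u,t)=\dot y,\qquad f_2(y,u,t)=0\quad\text{for a.e. }t,\\
&x_L(t)\le x(t)\le x_R(t).
\end{aligned}\tag{1}
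$$

Set $F=(f_1,f_2)$ and $f[x](t)=F(x(t),t)-(\dot y(t),0)$. We abbreviate the endpoint terms by $M(x)$ and $b(x)$. The Euclidean norm is $|\cdot|$.

### 2.2 Accuracy Measures

Fix a local minimizer $x^\star$ of (1), and put

$$r(x)^2=\int_0^T|f[x]|^2\,dt+|b(x)|^2 .$$

As in [12], a numerical solution $x_h$ is assessed by three measures:

- the optimality gap $\delta=\max\{0,M(x_h)-M(x^\star)\}$;
- the equality residual $\rho=r(x_h)$;
- the largest violation $\gamma$ of a bound constraint on $[0,T]$.

We add the pointwise residual $\rho_\infty=\operatorname{ess\,sup}|f[x_h]|$ and the largest violation $\gamma_y$ of a state bound.

### 2.3 Direct Transcription via Quadrature Penalty Methods

A mesh consists of intervals $I_i=[t_i,t_{i+1}]$ of lengths $h_i$, with maximum $h$ and minimum $h_{\min}$. In the space $\mathcal X_{h,p}$, the states are continuous and piecewise polynomial of degree at most $p$. The controls are piecewise polynomial of degree at most $p-1$. Evaluations at the ends of an interval are one-sided.

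A *rule* consists of $q\ge p$ distinct points $\tau_j\in[-1,1]$ and weights $\alpha_j>0$ with sum $2$. For $x_h\in\mathcal X_{h,p}$ define

$$R_i(\tau)=f[x_h]\Big(t_i+h_i\frac{1+\tau}2\Big),\qquad
r_h(x_h)^2=\sum_i\frac{h_i}2\sum_{j=1}^q\alpha_j|R_i(\tau_j)|^2+|b(x_h)|^2 .$$

Let $m\ge p$. The set $\mathcal B_{h,p}\subset\mathcal X_{h,p}$ contains the candidates that satisfy the bounds at the Chebyshev–Gauss–Lobatto (CGL) points $\cos(k\pi/m)$, $0\le k\le m$, mapped to every interval. For a penalty parameter $\omega>0$, QPM solves

$$\min_{x_h\in\mathcal B_{h,p}}\ J_h(x_h):=M(x_h)+\frac{r_h(x_h)^2}{2\omega}.\tag{2}$$

## 3 Literature Review

### 3.1 Available Convergence Proofs

Integral penalties for the dynamics go back at least to Balakrishnan [3]. Neuenhofen and Kerrigan [13] prove convergence of a penalty-barrier finite element method, and admit quadrature under a uniform bound on its absolute error.

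The closest result to ours is the main theorem of [12, Part V]. Besides (A.1)–(A.3) and (P.1)–(P.2) below, it requires some $\ell>0$ with

$$|r(x_h)^2-r_h(x_h)^2|\le C h^\ell\qquad\text{for all }x_h\in\mathcal X_{h,p}.\tag{3}$$

With the approximation order $\eta$ and the Hölder exponent $\lambda$, it gives

$$\delta=O\Big(h^{\eta\lambda}+\frac{h^{2\eta\lambda}+h^\ell}{\omega}\Big),\quad
\rho=O\big(\sqrt\omega+h^{\eta\lambda}+h^{\ell/2}\big),\quad
\gamma=O\big(\sqrt p\,(p/m)^2\big).\tag{4}$$

Later work uses integrated residuals as constraints [14], as a regularization of collocation [15], and within multiple shooting [18]. We know of no earlier result that determines how many quadrature points such methods need for general analytic dynamics. For neural approximations of partial differential equations, Badia and Nori [2] base their analysis on the relative quadrature error and use adaptive quadrature.

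### 3.2 Sampling of Analytic Families

Our Fundamental Lemma combines two known ideas.

The first is Bautin's: the expansion coefficients of an analytic family generate a finitely generated ideal. Françoise, Roytwarf and Yomdin developed uniform Bernstein inequalities for such families [8, 17].

The second is the dimension count behind Sontag's identification theorem [19] and the finite witness theorem of Amir et al. [1]. It shows that generic samples detect whether a member of the family vanishes identically. Reductions of ideals [16] are an algebraic counterpart of the combination that we use.

Among quantitative results, Cârstea [5] obtains Hölder stability for analytic inverse problems. Grohs and Trödler [9] prove stable sampling of tanh networks on compact sets of regular parameters. For QPM, the estimate must be linear and must persist as the interval shrinks to a point. Reaching the sharp count also requires the structure of the differential equation.

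## 4 Limitation of the Consistency Prerequisite

Outside a narrow class of problems, a larger fixed $q$ cannot establish (3).

**Proposition 1.** *Let $F$ be continuous, let $p\ge2$, and fix a rule. If (3) holds along a sequence of meshes with $h\to0$, then $f_1$ and $|f_2|^2$ are polynomials in $u$ for every fixed $(y,t)$.*

Proof: in Section 8.6.

## 5 Main Result

### 5.1 Notation

For functions of $\tau$, the norms $\|\cdot\|_\infty$ and $\|\cdot\|_{L^2}$ refer to $[-1,1]$. Put

$$\sigma=\frac12\Big(\sec\frac{\pi p}{2m}-1\Big)\quad(m>p),\qquad \sigma=\frac{\log(p+1)}{\pi}\quad(m=p).$$

For $m\ge2p$ we have $\sigma\le(p/m)^2$.

Fix a number $\sigma_0\ge\sigma$. Positive constants $C,c,h_0$ may depend on the problem, on the constants in its assumptions and prerequisites, on $p$ and $\sigma_0$, and on the rule. They do not depend on the mesh, on $\omega$, or on $m$.

### 5.2 Prerequisites

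We retain two of the three prerequisites of [12].

**(P.1) Approximability.** For some $\eta>0$ and each mesh under consideration, there is $\hat x_h\in\mathcal B_{h,p}$ with

$$\|\dot y^\star-\dot{\hat y}_h\|_{L^2(0,T)}+\|x^\star-\hat x_h\|_{L^\infty(0,T)}\le C_\eta h^\eta .$$

**(P.2) Shape of the bounds.** The meshes refine a fixed finite partition into *base intervals*. The bounds $x_L,x_R$ are polynomial on each base interval and belong to $\mathcal X_{h,p}$.

A local minimizer $x_h$ of (2) is *suitable* if $J_h(x_h)\le J_h(\hat x_h)$. In particular, every global minimizer is suitable.

### 5.3 Statement

The theorem covers four cases. The classes of data are defined in Section 6.

| Case | Data $F$ | Rule | Defect $e$ |
|---|---|---|---|
| (Q.1) | analytic | $q\ge q^\star$, with $\tau_1,\dots,\tau_p$ arbitrary and $(\tau_{p+1},\dots,\tau_q)$ outside a Lebesgue null set | $0$ |
| (Q.2) | analytic | any rule with $q\ge q_0$ | $0$ |
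| (Q.3) | analytic in the controls, with $C^s$ coefficients | any rule with $q\ge q_0$ | $h^s$ |
| (Q.4) | $C^s$ | Gauss–Legendre | $q^{-s}$ |

The integer $q_0$ depends only on the problem, $p$ and $\sigma_0$. The null set may also depend on $\tau_1,\dots,\tau_p$. The existence of both is part of the assertion.

**Theorem 2 (Main Theorem).** *Assume (A.1)–(A.3), (P.1), (P.2), and one of (Q.1)–(Q.4). For $h\le h_0$ and every $\omega>0$, each suitable minimizer of (2) satisfies*

$$
\begin{aligned}
\delta&\le C\Big(h^{\eta\lambda}+\frac{h^{2\eta\lambda}+e^2}{\omega}\Big),&
\rho&\le C\big(\sqrt\omega+h^{\eta\lambda}+e\big),\\
\gamma&\le \sigma\,C_{\rm box},&
\gamma_y&\le C\sigma\big(h+\sqrt h\,\rho\big).
\end{aligned}
$$

*In cases (Q.1)–(Q.3), also*

$$\rho_\infty\le C\big(h_{\min}^{-1/2}\rho+e\big).$$

*In case (Q.4), the constants do not depend on $q$.*

Proof: in Section 8.2.

To use (Q.1), take any $p$ collocation points, add $pn_u+n_y+2$ independent uniformly distributed points, and choose positive weights. With probability one, this rule works on all sufficiently fine meshes. Case (Q.2) covers the Gauss–Legendre rules used in [12].

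### 5.4 Optimality of the Number of Points and of the Rates

**Theorem 3.** *Let $p\ge2$. In each statement below, the problem has constant bounds and satisfies (A.1)–(A.3), and (P.1) holds for every $\eta$. Each lower bound is attained by a candidate that minimizes (2) globally for every $\omega>0$.*

*(a) Let $n_y,n_u\ge1$ and $q<q^\star$. For any $q$ distinct points, there are a polynomial problem of these dimensions and a neighborhood of the points with the following property. For each rule with points in that neighborhood and each small $h$, some mesh with $h_{\min}\ge h/2$ gives $\rho\ge c\sqrt h$. If $q\le q^\star-3$, one can obtain $\rho\ge c$ on all meshes.*

*(b) For every rule, some polynomial problem gives $\rho\ge c$ on all meshes.*

*(c) There is one $C^\infty$ problem for which every rule gives $\rho\ge c$ on all meshes, with $c$ depending on the rule.*

*(d) For every rule, some problem whose $C^s$ norm is bounded independently of the rule gives $\rho\ge c_s q^{-s}$.*

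*(e) There is a linear problem with $\rho=0$ and $\gamma_y\ge h/(8m^2)$. For $p\ge3$, there is one with $\rho=0$ and $\gamma\ge1/(2m^2)$.*

Proof: in Section 8.5.

With $\omega=h^2$, part (a) contradicts the conclusion of Theorem 2. Hence $q^\star$ is the exact threshold in (Q.1). By (b), the exceptional set cannot be dropped, and $q_0$ must depend on the problem. Parts (c) and (d) show that general smooth data require $q\to\infty$ and that the defect in (Q.4) has the optimal order.

## 6 All Assumptions

The first three assumptions are those of [12].

**(A.1) Boundedness of Bound Constraints.** Each component of $x_R-x_L$ lies between $0$ and $C_{\rm box}$.

**(A.2) Lower Boundedness of Objective.** We have $M\ge C_{\rm obj}$ for all endpoint values within the state bounds.

**(A.3) Local Hölder Continuity.** There are $\lambda\in(0,1]$ and $C_\lambda,\epsilon>0$ with the following properties. For $z^\star=(y^\star(0),y^\star(T))$ and $|z-z^\star|\le\epsilon$,

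$$|M(z)-M(z^\star)|+|b(z)-b(z^\star)|\le C_\lambda|z-z^\star|^\lambda .$$

For all $t$ and $|x-x^\star(t)|\le\epsilon$,

$$|F(x,t)-F(x^\star(t),t)|\le C_\lambda|x-x^\star(t)|^\lambda .$$

**Classes of data.** For a closed base interval $I$, define the compact set

$$D=\{(x,t):\ t\in I,\ \ x_L(t)-\sigma_0C_{\rm box}\le x\le x_R(t)+\sigma_0C_{\rm box}\}.$$

The following conditions apply to each base interval separately, so jumps in time between base intervals are allowed.

- $F$ is *analytic* if it extends real-analytically to a neighborhood of $D$.
- $F$ is $C^s$ if it has a $C^{k,\alpha}$ extension to such a neighborhood, where $s=k+\alpha$, $k\in\mathbb N_0$ and $0<\alpha\le1$.
- $F$ is *analytic in the controls, with $C^s$ coefficients*, if $F(y,u,t)=\Psi(a(y,t),u)$. Here $a$ is a $C^s$ map into a finite-dimensional space, and $\Psi$ is real-analytic near $D'=\{(a(y,t),u):(y,u,t)\in D\}$.

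The last class contains every system that is polynomial in $u$ with Hölder coefficients.

## 7 Convergence Analysis

### 7.1 Convergence of $\gamma$

**Theorem 4.** *Assume (A.1) and (P.2). Every $x_h\in\mathcal B_{h,p}$ satisfies $\gamma\le\sigma C_{\rm box}$, so its graph lies in the sets $D$. If $f_1$ is bounded on these sets, then $\gamma_y\le C\sigma(h+\sqrt h\,r(x_h))$.*

Proof: in Section 8.3.

The removal of the factor $\sqrt p$ from (4) is a direct application of an inequality of Ehlich and Zeller [7].

### 7.2 Convergence of $\delta$ and $\rho$

The next theorem replaces (3). It applies to all candidates, however far they are from $x^\star$.

**Theorem 5 (Stability of the Quadrature).** *Assume (A.1), (P.2), and one of (Q.1)–(Q.4). For $h\le h_0$ and all $x_h\in\mathcal B_{h,p}$,*

$$r(x_h)\le C\big(r_h(x_h)+e\big),\qquad r_h(x_h)\le C\big(r(x_h)+e\big).\tag{5}$$

*In case (Q.4), $C$ does not depend on $q$. In cases (Q.1)–(Q.3), every interval satisfies*

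$$\|R_i\|_\infty\le C\Big(\min\big\{\|R_i\|_{L^2},\ \max_j|R_i(\tau_j)|\big\}+e\Big).\tag{6}$$

Proof: in Section 8.4.

### 7.3 Fundamental Lemma

The residual on one interval depends on finitely many parameters, one of which is the length $H$ of the interval. The lemma controls such a family as $H\to0$.

**Lemma 6 (Fundamental Lemma).** *Let $H$ denote the last coordinate of $\theta\in\mathbb R^n$, and let $\Theta\subset\{H=0\}$ be compact. Let $G(\tau;\theta)$ be vector-valued and real-analytic near $[-1,1]\times\Theta$. For each seminorm $\mathcal N$ listed below, there are a constant $C$ and a neighborhood $\mathcal W$ of $\Theta$ such that*

$$\|G(\cdot;\theta)\|_\infty\le C\,\mathcal N\big(G(\cdot;\theta)\big)\qquad\text{for all }\theta\in\mathcal W\text{ with }H>0.\tag{7}$$

*(a) $\mathcal N(g)=\|g\|_{L^2}$.*

*(b) $\mathcal N(g)=\max_{j\le k}|g(\tau_j)|$, for any $k\ge q_0$ distinct points. Here $q_0$ depends only on $G$ and $\Theta$.*

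*(c) The same seminorm, for $k\ge n$ and almost every $(\tau_1,\dots,\tau_k)\in[-1,1]^k$.*

Proof: in Section 8.1.

## 8 Proofs of All Theorems

Theorem 5 uses Lemma 6 and Theorem 4. Theorem 2 follows from Theorems 4 and 5. The proofs of Theorem 3 and Proposition 1 are independent of these results.

### 8.1 Proof of the Fundamental Lemma

**Structure of the proof.** We normalize $G$ and describe the limits of the normalized functions as $H\to0$. These limits are nonzero analytic functions, and they form a family of dimension at most $n-1$. It then suffices to show that $\mathcal N$ vanishes on none of them.

We use two standard facts.

- The ring of holomorphic germs at a point of $\mathbb C^n$ is Noetherian [10]. By Krull's intersection theorem, every ideal satisfies $\mathcal I=\bigcap_N(\mathcal I+\mathfrak m^N)$, where $\mathfrak m$ is the maximal ideal.
- If $S$ is a bounded semianalytic set of dimension at most $n$, then $\overline S\setminus S$ is a finite union of analytic manifolds of dimension at most $n-1$ [11, 4].

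**Step 1: Division with bounds.** Fix $\theta_0\in\Theta$. The function $G$ has a bounded holomorphic extension to the product of a Bernstein ellipse and a complex ball $\Delta$ centered at $\theta_0$. Its Chebyshev expansion therefore satisfies [20]

$$G(\tau;\theta)=\sum_{j\ge0}c_j(\theta)T_j(\tau),\qquad \sup_\Delta|c_j|\le C\beta^{-j},$$

with holomorphic $c_j$ and some $\beta>1$.

Let $\mathcal I$ be the ideal generated by the germs at $\theta_0$ of all components of all $c_j$. Finitely many of these components, say $g_1,\dots,g_\nu$, generate $\mathcal I$. We need Cartan's theorem on division with bounds (see [10]) and include a short proof.

Let $E$ be the space of bounded holomorphic functions on $\Delta$ whose germs lie in $\mathcal I$. Membership in $\mathcal I+\mathfrak m^N$ is a linear condition on finitely many Taylor coefficients. Thus $E$ is a Banach space in the supremum norm.

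For large integers $N$, let $E_N\subset E$ contain the functions that equal $\sum_l a_lg_l$ on the ball of radius $1/N$ about $\theta_0$, with holomorphic $a_l$ bounded by $N$. These sets cover $E$. They are convex and symmetric, and they are closed by Montel's theorem. By Baire's theorem one of them has an interior point, and hence contains a ball about $0$.

Consequently, on one fixed ball about $\theta_0$,

$$c_j=\sum_{l=1}^\nu a_{jl}\,g_l,\qquad |a_{jl}|\le C\beta^{-j}.$$

After averaging $a_{jl}(\theta)$ with $\overline{a_{jl}(\bar\theta)}$, we may assume that $a_{jl}$ is real for real $\theta$. The series $A_l=\sum_j a_{jl}T_j$ converge uniformly on the product of a smaller ellipse and this ball. This gives

$$G(\tau;\theta)=\sum_{l=1}^\nu g_l(\theta)A_l(\tau;\theta)\tag{8}$$

with holomorphic $A_l$. Choose a closed real ball $B$ about $\theta_0$ inside the region where (8) holds.

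**Step 2: The normalized limits.** Put $g=(g_1,\dots,g_\nu)$ and

$$S=\Big\{\Big(\theta,\frac{g(\theta)}{|g(\theta)|}\Big):\ \theta\in B,\ H>0,\ g(\theta)\ne0\Big\},\qquad X=\overline S\cap\{H=0\}.$$

The relation $\xi=g/|g|$ is equivalent to

$$|\xi|^2=1,\qquad \xi\cdot g>0,\qquad \xi_lg_{l'}=\xi_{l'}g_l\ \text{ for all }l,l'.$$

Thus $S$ is bounded and semianalytic. As a graph over a subset of $\mathbb R^n$, it has dimension at most $n$. Since $X\subset\overline S\setminus S$, the compact set $X$ is covered by finitely many analytic manifolds of dimension at most $n-1$.

For $z=(\theta,\xi)$, define

$$\widetilde G(\tau;z)=\sum_l\xi_lA_l(\tau;\theta).$$

On $S$ this function equals $G/|g|$. Each $g_l$ is a Chebyshev coefficient of a component of $G$, so on $S$ the corresponding coefficient of $\widetilde G$ is $\xi_l$. By continuity the same holds on $\overline S$. Because $|\xi|=1$,

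$$\widetilde G(\cdot;z)\not\equiv0\qquad\text{for all }z\in\overline S.\tag{9}$$

**Step 3: A sufficient condition.** Suppose that

$$\mathcal N\big(\widetilde G(\cdot;z)\big)>0\qquad\text{for all }z\in X.\tag{10}$$

By compactness, this seminorm is at least some $c>0$ on $\overline S\cap\{H\le H_0\}$, for some $H_0>0$. Also, $\|\widetilde G\|_\infty$ is bounded on $\overline S$. Multiplying by $|g(\theta)|$ proves (7) for $\theta\in B$ with $0<H\le H_0$ and $g(\theta)\ne0$. If $g(\theta)=0$, then $G(\cdot;\theta)\equiv0$ by (8), and (7) is trivial.

The interiors of finitely many balls $B$ cover $\Theta$, and this cover does not depend on $\mathcal N$. It remains to verify (10) for one ball.

**Step 4: Verification.** For (a), condition (10) follows from (9).

For (b), fix $z\in X$ and a component of $\widetilde G(\cdot;z)$ that is not identically zero. Choose a contour around $[-1,1]$ that avoids its zeros. By Rouché's theorem, the number of zeros inside the contour is the same for all nearby $z$. Since $X$ is compact, there is a $q_0$ such that each $\widetilde G(\cdot;z)$, $z\in X$, has fewer than $q_0$ zeros in $[-1,1]$. This gives (10).

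For (c), it suffices to consider points in $(-1,1)^k$. Suppose (10) fails at $z$, and let $\Gamma$ be one of the covering manifolds that contains $z$. By (9), some component $\widetilde G_\iota(\cdot;z)$ vanishes at each $\tau_j$ to a finite order $d_j+1$, with $d_j\ge0$. Hence

$$\partial_\tau^{d_j}\widetilde G_\iota(\tau_j;z)=0,\qquad
\partial_\tau^{d_j+1}\widetilde G_\iota(\tau_j;z)\ne0\qquad(1\le j\le k).$$

For fixed $\Gamma,\iota,d_1,\dots,d_k$, the implicit function theorem shows that these conditions define a submanifold of $\Gamma\times(-1,1)^k$ of dimension $\dim\Gamma\le n-1<k$. Its projection to $(-1,1)^k$ is a null set. There are only countably many choices of $\Gamma,\iota,d_1,\dots,d_k$, which proves (c). ∎

### 8.2 Proof of Main Theorem 2

We follow the comparison argument of [12], with (5) in place of (3).

For small $h$, (P.1) places $\hat x_h$ in the neighborhoods of (A.3). We have $b(x^\star)=0$ and

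$$f[\hat x_h]=F(\hat x_h,t)-F(x^\star,t)+(\dot y^\star-\dot{\hat y}_h,0)\quad\text{a.e.}$$

It follows that $r(\hat x_h)\le Ch^{\eta\lambda}$ and $M(\hat x_h)\le M(x^\star)+Ch^{\eta\lambda}$. By (5),

$$r_h(\hat x_h)\le C(h^{\eta\lambda}+e).$$

Suitability of $x_h$ now yields

$$M(x_h)+\frac{r_h(x_h)^2}{2\omega}\le M(x^\star)+Ch^{\eta\lambda}+C\,\frac{h^{2\eta\lambda}+e^2}{\omega}.$$

Dropping the penalty on the left gives the bound on $\delta$.

The times $0$ and $T$ are CGL points, so (A.2) gives $M(x_h)\ge C_{\rm obj}$. Therefore

$$r_h(x_h)^2\le C(\omega+h^{2\eta\lambda}+e^2),$$

and (5) gives the bound on $\rho$.

The bounds on $\gamma$ and $\gamma_y$ are Theorem 4. Finally, $\|R_i\|_{L^2}^2\le2\rho^2/h_i$, so (6) gives the bound on $\rho_\infty$. ∎

### 8.3 Proof of Theorem 4

Every real polynomial $P$ of degree at most $p$ satisfies

$$\|P\|_\infty\le(1+2\sigma)\max_{0\le k\le m}|P(\cos(k\pi/m))| .$$

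For $m>p$ this is the Ehlich–Zeller inequality [7]. For $m=p$ it is the standard bound on the Lebesgue constant [20].

Let $\phi$ have degree at most $p$. Applying the inequality to $\phi-A/2$ shows that

$$0\le\phi\le A\ \text{ at the CGL points}\quad\Longrightarrow\quad\phi\ge-\sigma A\ \text{ on the interval}.\tag{11}$$

Take for $\phi$ a component of $x_h-x_L$ or of $x_R-x_h$ on $I_i$. With $A=C_{\rm box}$, this gives the first assertion.

Now let $\phi$ be a state component that is negative somewhere on $I_i$. Its values at the CGL points lie between $0$ and its oscillation $A$ on $I_i$. The bounds are Lipschitz and $f_1$ is bounded, so

$$A\le Ch_i+\int_{I_i}|\dot y_h|\,dt\le Ch_i+\int_{I_i}|f[x_h]|\,dt\le Ch+\sqrt h\,r(x_h).$$

The second assertion follows from (11). ∎

### 8.4 Proof of Theorem 5

**Structure of the proof.** Intervals with a large state derivative are handled directly. On the other intervals, Lemma 6 gives (Q.2) and (Q.3). For (Q.1), we first use $p$ of the points to eliminate all $pn_y$ coefficients of the state derivative. Case (Q.4) follows from polynomial approximation.

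It suffices to work on one base interval. Fix a mesh interval in it, with left end $\bar t$ and length $H$, and put $\bar y=y_h(\bar t)$. Let $U(\tau)$ and $V(\tau)$ represent $u_h$ and $\dot y_h$. Both have degree at most $p-1$. The residual is

$$R(\tau)=F\big(Y(\tau),U(\tau),t(\tau)\big)-(V(\tau),0),\tag{12}$$

where

$$Y(\tau)=\bar y+\frac H2\int_{-1}^\tau V,\qquad t(\tau)=\bar t+H\frac{1+\tau}2 .$$

By Theorem 4, the argument of $F$ lies in $D$. Let $F_{\max}$ bound $|F|$ on a compact neighborhood $D^+$ of $D$ inside the domain of the extension.

In Steps 1–3, $\mathcal N$ denotes either the $L^2$ norm or the maximum over the quadrature points. We prove $\|R\|_\infty\le C(\mathcal N(R)+e)$ for both choices.

**Step 1: Large derivatives.** Choose $\Lambda\ge1$ such that all polynomials $V$ of degree at most $p-1$ satisfy

$$\|V\|_\infty\le\Lambda\min\Big\{\|V\|_{L^2},\ \max_{j\le p}|V(\tau_j)|\Big\}.$$

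Put $K=4\Lambda F_{\max}+1$. If $\|V\|_\infty>K$, then

$$\mathcal N(R)\ge\frac{\|V\|_\infty}{\Lambda}-2F_{\max}\ge\frac{\|V\|_\infty}{2\Lambda},\qquad \|R\|_\infty\le2\|V\|_\infty .$$

This proves (6) for such intervals. From now on, assume $\|V\|_\infty\le K$.

**Step 2: Cases (Q.2) and (Q.3).** In case (Q.3), let $P$ be the Taylor polynomial of $a$ at $(\bar y,\bar t)$ of degree $\lceil s\rceil-1$, written in the increments. Its coefficients are bounded by a constant $C_a$. For analytic $F$, take $\Psi=F$, $a(y,t)=(y,t)$, and the exact affine expansion $P$.

Define

$$\kappa=\frac1{1+\|V\|_\infty},\qquad W=\kappa V,\qquad Z=Y-\bar y .$$

Regard $\theta=(\kappa,W,Z,U,P,H)$ as independent parameters, identifying polynomials with their coefficients. Consider

$$G(\tau;\theta)=\kappa\,\Psi\Big(P\big(Z(\tau),H\tfrac{1+\tau}2\big),U(\tau)\Big)-(W(\tau),0).$$

Let $\Theta$ be the compact set on which the coefficients of $P$ are bounded by $C_a$ and

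$$0\le\kappa\le1,\quad\|W\|_\infty\le1,\quad Z=0,\quad H=0,\quad (P(0,0),U(\tau))\in D'\ \text{ for all }\tau.$$

Then $G$ is analytic near $[-1,1]\times\Theta$. Neither $G$ nor $\Theta$ depends on the rule, so neither does the integer $q_0$ of Lemma 6(b).

The parameters of actual mesh intervals are bounded and satisfy $\|Z\|_\infty\le KH$. All their limit points as $H\to0$ therefore lie in $\Theta$. For $h\le h_0$, they lie in the neighborhood $\mathcal W$ of Lemma 6.

Taylor's theorem and the Lipschitz continuity of $\Psi$ near $D'$ give

$$\|R-G/\kappa\|_\infty\le Ce .$$

Here $e=h^s$ in case (Q.3), and the difference is zero for analytic $F$. Lemma 6(a) and (b), divided by $\kappa$, prove (6) in cases (Q.2) and (Q.3).

Lemma 6(a) places no condition on the rule. Hence the $L^2$ part of (6) is also proved in case (Q.1).

**Step 3: Case (Q.1).** Now take

$$\theta=(\bar y,U,\bar t,H)\in\mathbb R^n,\qquad n=n_y+pn_u+2 .$$

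Let $\Theta$ be the compact set on which $H=0$ and $(\bar y,U(\tau),\bar t)\in D$ for all $\tau$. As in Step 2, the parameters of actual intervals approach $\Theta$ uniformly as $h\to0$.

Let $\Phi(V;\theta)$ be the polynomial of degree at most $p-1$ that interpolates $f_1(Y,U,t)$ at $\tau_1,\dots,\tau_p$. For $\theta$ near $\Theta$ and $\|V\|_\infty,\|V'\|_\infty\le K$, all arguments lie in $D^+$, and

$$\|\Phi(V;\theta)\|_\infty\le\frac K4,\qquad
\|\Phi(V;\theta)-\Phi(V';\theta)\|_\infty\le C|H|\,\|V-V'\|_\infty .$$

On a small neighborhood of $\Theta$, the contraction factor is at most $1/2$. There is thus a unique fixed point $V_c(\theta)$ in the ball of radius $K$. It is analytic in $\theta$ by the implicit function theorem.

Let $G(\tau;\theta)$ be the residual (12) with $V$ replaced by $V_c(\theta)$. This family is analytic near $[-1,1]\times\Theta$, and it does not depend on $\tau_{p+1},\dots,\tau_q$.

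The polynomial $\Phi(V;\theta)-V$ interpolates the first block of $R$ at $\tau_1,\dots,\tau_p$. Hence

$$\|R-G\|_\infty\le C\|V-V_c\|_\infty\le 2C\|V-\Phi(V;\theta)\|_\infty\le 2C\Lambda\max_{j\le p}|R(\tau_j)|.\tag{13}$$

Since $q-p\ge q^\star-p=n$, Lemma 6(c) applies to the remaining points. For almost every choice of them,

$$\|G\|_\infty\le C\max_{j>p}|G(\tau_j;\theta)|\le C\max_{j>p}|R(\tau_j)|+C\|R-G\|_\infty .$$

Together with (13), this gives $\|R\|_\infty\le C\max_j|R(\tau_j)|$ and completes the proof of (6).

**Step 4: Summation.** Put $\|R\|_Q^2=\sum_j\alpha_j|R(\tau_j)|^2$. Both $\|R\|_Q$ and $\|R\|_{L^2}$ are at most $\sqrt2\|R\|_\infty$. Since the weights are positive, (6) gives

$$\|R_i\|_{L^2}\le C(\|R_i\|_Q+e),\qquad \|R_i\|_Q\le C(\|R_i\|_{L^2}+e).$$

Square these inequalities, multiply by $h_i/2$, sum over $i$, and add $|b|^2$. This proves (5) in cases (Q.1)–(Q.3).

**Step 5: Case (Q.4).** No bound on $V$ is needed here. The polynomials $Y,U,t$ have fixed degree and bounded values, hence bounded coefficients. So $\tau\mapsto F(Y,U,t)$ has a uniformly bounded $C^s$ norm.

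By Jackson's theorem [6], this function lies within $Cq^{-s}$ of a polynomial of degree at most $q-1$. Since $\deg V\le q-1$, there is also such a polynomial $P$ with $\|R-P\|_\infty\le Cq^{-s}$. Gauss–Legendre quadrature integrates $|P|^2$ exactly. Therefore

$$\big|\,\|R\|_Q-\|R\|_{L^2}\big|\le Cq^{-s},$$

and summation gives (5). ∎

### 8.5 Proof of Theorem 3

All examples have $T=1$, $M=0$ and $b=0$, and each has a constant feasible pair $x^\star$. Thus (P.1) holds for every $\eta$. Every $x_h\in\mathcal B_{h,p}$ with $r_h(x_h)=0$ is a global minimizer of (2).

**Part (a).** We construct dynamics in which each available parameter cancels the residual at one quadrature point.

Let $\tau_1^0,\dots,\tau_q^0$ be the given points, and choose a further point $\tau_0^0\in[-1,1]$. Put $U^0(\tau)=(\tau,0,\dots,0)$. Since $q\le p+pn_u+n_y+1$, we can distribute the indices $1,\dots,q$ among the following groups.

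| Group | Maximal size | Affine function $L_j(y,u,t)$ |
|---|---|---|
| derivative | $p$ | $0$ |
| control $l$, for each $l\le n_u$ | $p$ | $u_l-U^0_l(\tau_j^0)$ |
| state $l$, for each $l\le n_y$ | $1$ | $y_l$ |
| time | $1$ | $t-\tfrac12$ |

Hermite interpolation gives polynomials $\chi_0,\dots,\chi_q$ with

$$\chi_j(\tau_k^0)=\delta_{jk},\qquad\chi_j'(\tau_k^0)=0,\qquad\chi_j(2)=0\qquad(0\le j,k\le q).$$

Take the bounds $[-3,3]$ for all variables, no algebraic equations, and $f_1=(\varphi,0,\dots,0)$ with

$$\varphi(y,u,t)=\chi_0(u_1)+\sum_{j=1}^q\chi_j(u_1)L_j(y,u,t).$$

Since $\varphi=0$ when $u_1=2$, every constant state solves the dynamics with the control $u^\star=(2,0,\dots,0)$.

In (12), take $V=(v,0,\dots,0)$. Only the first component of $R$ can be nonzero, and we identify $R$ with it. At

$$v=0,\quad U=U^0,\quad\bar y=0,\quad\bar t=\tfrac12,\quad H=0,$$

we have $R(\tau_0^0)=1$ and $R(\tau_j^0)=0$ for $1\le j\le q$. The differential of $R(\tau_j^0)$ with respect to $(v,U,\bar y,\bar t)$ at this point is

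$$dL_j\big(d\bar y,\,dU(\tau_j^0),\,d\bar t\big)-dv(\tau_j^0).$$

These $q$ linear forms can take arbitrary prescribed values. First choose $dv$ by interpolation on the derivative group. Then choose each $dU_l$, each $d\bar y_l$, and $d\bar t$ for its own group.

The implicit function theorem now applies, with the quadrature points and $H$ as parameters. For all points near the given ones and all small $H$, it yields nearby $(v,U,\bar y,\bar t)$ with

$$R(\tau_j)=0\quad(1\le j\le q),\qquad\|R\|_{L^2}\ge c .$$

Set $H=h$. Choose a mesh that contains $[\bar t,\bar t+h]$ as an interval and whose other lengths lie in $[h/2,h]$. Use the constructed polynomials on that interval. Elsewhere, use $u^\star$ and extend the state continuously by constants. This candidate satisfies the bounds and has $r_h=0$ and $r\ge c\sqrt h$.

If $q\le q^\star-3$, leave the time group and the group of state $1$ empty. Then $R$ does not depend on $\bar y_1$, $\bar t$ or $H$. We can use the same $v$ and $U$ on every interval of any mesh. Since $v$ is small, $y_1$ stays within its bounds. This gives $r_h=0$ and $r\ge c$.

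**Parts (b)–(d).** Consider $\dot y=0$ and $\varphi(u)=0$, with $|y|,|u|\le1$. Take $y_h=0$ and the same affine control $U$ on every interval. If $\varphi(U(\tau_j))=0$ for all $j$, then

$$r_h=0,\qquad r^2=\tfrac12\|\varphi\circ U\|_{L^2}^2 .$$

For (b), take $U(\tau)=\tau$ and $\varphi(u)=\prod_j(u-\tau_j)$.

For (c), take $\varphi(u)=\exp(-1/u)\sin(1/u)$ for $u>0$, and $\varphi(u)=0$ otherwise. Let $\tau_{\max}$ be the largest point of the rule, and choose $\tau_0$ strictly between the two largest points. For a large integer $k$, set

$$U(\tau)=\frac{\tau-\tau_0}{k\pi(\tau_{\max}-\tau_0)} .$$

Then $|U|\le1$, and $\varphi\circ U$ vanishes at all quadrature points but not identically.

For (d), divide $[-1,1]$ into $2q$ cells of length $1/q$. At least $q$ cells have no quadrature point in their interior. Fix a nonzero $\psi\in C_c^\infty(0,1)$ and put

$$\varphi(u)=q^{-s}\sum_\zeta\psi\big(q(u-\zeta)\big),$$

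where $\zeta$ runs over the left ends of those cells. The $C^s$ norm of $\varphi$ is bounded independently of the rule. The choice $U(\tau)=\tau$ gives $r\ge c_sq^{-s}$.

**Part (e).** Choose neighboring CGL points $\zeta<\zeta'$ with $\zeta'-\zeta\ge2/m$. The polynomial $w(\tau)=(\tau-\zeta)(\tau-\zeta')$ takes values in $[0,4]$ at the CGL points, and its minimum is at most $-1/m^2$.

For the states, consider $\dot y=u$ with $-1\le y\le0$ and $|u|\le1$. Take $y_h=-hw/8$ on a longest interval, extend it by constants, and set $u_h=\dot y_h$. On that interval $|u_h|=|w'|/4\le1$. The upper state bound is violated by at least $h/(8m^2)$.

For the controls, consider $\dot y=0$ with $|y|,|u|\le1$. If $p\ge3$, take $y_h=0$ and $u_h=1-w/2$. The upper control bound is violated by at least $1/(2m^2)$. ∎

### 8.6 Proof of Proposition 1

Write $\mathcal E[g]=\int_{-1}^1g\,d\tau-\sum_j\alpha_jg(\tau_j)$. Fix $\bar y$, $\bar t$ and $v$, and put

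$$y_h(t)=\bar y+(t-\bar t)v,\qquad g(u,t)=|F(y_h(t),u,t)-(v,0)|^2 .$$

Fix also $u,d\in\mathbb R^{n_u}$ and $t'\in[0,T]$. Use the control $u+\tau d$ on the mesh intervals contained in $[0,t']$, and the constant $u$ on the others. By uniform continuity and $\mathcal E[1]=0$,

$$r^2-r_h^2\ \longrightarrow\ \frac12\int_0^{t'}\mathcal E[g(u+\tau d,t)]\,dt\qquad(h\to0).$$

By (3), the limit is zero for every $t'$. Hence $\mathcal E[g(u+\tau d,\bar t)]=0$ for all $u$ and $d$.

This identity also holds for each mollification $g_\varepsilon$ of $g(\cdot,\bar t)$. Since $\mathcal E[\prod_j(\tau-\tau_j)^2]>0$, there is a $k\le2q$ with $\mathcal E[\tau^k]\ne0$. Replace $d$ by $\mu d$ and differentiate $k$ times at $\mu=0$. This shows that all directional derivatives of $g_\varepsilon$ of order $k$ vanish, so $g_\varepsilon$ is a polynomial of degree less than $k$.

The same is then true of the locally uniform limit

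$$g(u,\bar t)=|F(\bar y,u,\bar t)|^2-2v\cdot f_1(\bar y,u,\bar t)+|v|^2 .$$

As $v$ is arbitrary, $f_1$ and $|F|^2$ are polynomials in $u$. Hence so is $|f_2|^2$. ∎

## 9 Conclusions on QPM

For analytic problems, QPM does not need consistent quadrature. Almost every rule with $p(n_u+1)+n_y+2$ points gives the error bounds of exact integration, and for $p\ge2$ no smaller number does so for all such problems. The computed residual is then equivalent to the true residual on every interval, so it also serves as a local error indicator.

The approximability prerequisite and the trade-off between $\delta$ and $\rho$ through $\omega$ remain as in [12]. Our stability constant and the integer $q_0$ come from compactness and are not explicit. Effective bounds for specific nonlinearities would be a useful next step.
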